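\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dfr}{\mathfrak{D}}
\newcommand{\Mid}{\,\|\,}
\newcommand{\cs}{\mathrm{ConfSet}}
\newcommand{\dQ}{d_{\mathsf{RL}}}
\newcommand{\dV}{d_{\mathsf{RL,V}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Staying Distributional:\\A Short Proof of Second-Order Bounds for Reinforcement Learning}
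\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the second-order regret and PAC bounds of Wang, Oertell, Agarwal, Kallus and Sun (2024) for online distributional reinforcement learning with general function approximation. The original proof passes from distributions to means at each of the $H$ steps, and must then control the variances of the learned distributions by an induction. We instead add up the Bellman errors in Hellinger distance and pass to means once, so that the only variance to appear is that of the true return. The algorithm, its confidence threshold and the assumptions are unchanged, and the lower-order term improves from $H^{2.5}$ to $H^2$. The same argument proves their offline theorem with the same improvement.
\end{abstract}

\section{Introduction}\label{sec:intro}
Distributional reinforcement learning (DistRL) fits the law of the cost-to-go, even when decisions depend only on its mean \citep{bellemare2017}. \citet{wang2024more} identified a statistical reason to do so. Their main theorem states that an optimistic algorithm based on maximum likelihood estimation (MLE) has \emph{second-order} regret: in the leading term, the number of episodes is replaced by the sum of the return variances of the policies played.

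Their proof writes the regret as a sum of mean Bellman errors and bounds each error using the variance of a \emph{learned} distribution. The theorem, however, concerns the variance of the \emph{true} return. Most of the work goes into a change-of-variance lemma that connects the two. That lemma needs a comparison inequality for variances, a second use of the performance difference lemma, the law of total variance, and a backward induction with weights $(1+1/H)^t$. Is this detour necessary?

In this paper, we show that it is not. Consider following a policy for $h-1$ steps and letting the learned distribution supply the remaining cost. For $h=1$ this gives the predicted return, and for $h=H+1$ it gives the true return. Consecutive laws differ by one Bellman error, so the triangle inequality bounds the Hellinger distance between prediction and truth. A single comparison of means then produces the right variance. None of the tools listed above is used.

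The paper contains the following:
\begin{enumerate}
\item A direct proof of the mean comparison inequality, by expanding a square (Section~\ref{sec:warmup}).
\item A proof of the online theorem of \citet{wang2024more}, covering both the regret bound and the PAC bound, with $H^2$ in place of $H^{2.5}$ (Section~\ref{sec:online}).
\item A proof of their offline theorem from the same inequality (Section~\ref{sec:offline}).
\end{enumerate}
Like the original, our proof uses an MLE bound and an eluder pigeonhole bound. The original cites these two standard facts, and we prove them in the appendices.

\section{Related Works}
\paragraph{Second-order bounds from DistRL.}
The algorithms and the complexity measure studied here are due to \citet{wang2023}, who proved small-loss bounds for them. The second-order theorems are due to \citet{wang2024more}. The survey of \citet{wang2024central}, whose treatment of RL builds on these papers, shortens the proof of the mean comparison inequality but still derives it from a comparison of two variances. \citet{zwang2024} use that inequality to obtain horizon-free second-order bounds for a different, model-based algorithm. \citet{bakhtiari2026} show that global eluder dimensions can be large enough to offset instance-dependent gains. We keep the original dimension and do not address that issue.

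\paragraph{Propagating errors between distributions.}
The closest antecedent of our argument is \citet[Theorem 4.2]{wu2023}, who add up distributional Bellman errors in total variation for off-policy evaluation. Our Lemma~\ref{lem:hybrid} is a Hellinger counterpart of their bound. \citet{hong2024} treat general translation-invariant, convex distances in the discounted setting. In imitation learning, \citet{foster2024} derive a variance-dependent value bound from a single Hellinger distance, taken between trajectory laws. Our contribution is the observation that combining these two ideas at the level of return laws removes the change-of-variance analysis. We are not aware of an earlier proof of the theorem along these lines.

\paragraph{Standard tools.}
The proof of Lemma~\ref{lem:mle} is the usual exponential-moment analysis of MLE \citep{zhang2006,agarwal2020,wang2023}. The proof of Lemma~\ref{lem:eluder} is the pigeonhole argument of \citet{russo2013}, in the $\ell_1$ form of \citet{liu2022} and \citet{wang2023}. We claim no novelty for either.

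\section{Preliminaries}\label{sec:prelim}
\paragraph{Reinforcement Learning (RL).}
An MDP has states $\Xcal$, a set $\Acal$ of $A$ actions, horizon $H$, transitions $P_h$ and cost laws $C_h:\Xcal\times\Acal\to\Delta([0,1])$. Here $\Delta([0,1])$ consists of the laws on $[0,1]$ with a density with respect to a fixed $\sigma$-finite measure $\lambda$. We identify laws with densities, and write $\bar p$ and $\Var(p)$ for the mean and variance of $p$. The return $c_1+\dots+c_H$ lies in $[0,1]$ almost surely.

For a Markov policy $\pi$ started at $x_1$, let $\EE_{\pi,x_1}$ denote expectation over the trajectory, $Z^\pi(x_1)$ the law of the return, and $V^\pi(x_1)$ its mean. Let $Z_h^\pi(x,a)$ be the law of $c_h+\dots+c_H$ given $(x_h,a_h)=(x,a)$. A star refers to the cost-minimizing policy. Ties between actions are always broken by one fixed rule.

In \emph{online RL}, an adaptive adversary picks the initial state $x_{1,k}$ of episode $k$, the learner picks $\pi^k$, and
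\[
\Reg(K):=\sum_{k=1}^K\big(V^{\pi^k}(x_{1,k})-V^\star(x_{1,k})\big).
\]
In \emph{offline RL}, the learner has, for each $h$, $N$ i.i.d.\ transitions $(x,a,c,x')$ with $(x,a)\sim\nu_h$. The initial state has a known law $d_1$, and $V^\pi:=\EE_{x_1\sim d_1}V^\pi(x_1)$.

\paragraph{Distributional RL.}
Let $\Fcal$ be a finite class of tuples $f=(f_1,\dots,f_H)$ with $f_h:\Xcal\times\Acal\to\Delta([0,1])$, and let $\Fcal_h$ be the set of their $h$-th coordinates. We always take $f_{H+1}$ to be the point mass at $0$. We write $f_1(x,\pi)$ for the mixture of $f_1(x,a)$ over $a\sim\pi_1(x)$, and $\pi_f$ for the greedy policy, which plays $\argmin_a\bar f_h(x,a)$ at step $h$.

The distributional Bellman backup $\Tcal_h^\pi f_{h+1}(x,a)$ is the law of $c+y$, where
\[
c\sim C_h(x,a),\quad x'\sim P_h(x,a),\quad a'\sim\pi_{h+1}(x'),\quad y\sim f_{h+1}(x',a').
\]
The optimality backup is $\Tcal_h^\star f_{h+1}:=\Tcal_h^{\pi_f}f_{h+1}$. Letting $\circ$ stand for either a policy or $\star$, we have $Z_h^\circ=\Tcal_h^\circ Z_{h+1}^\circ$.

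\paragraph{Hellinger Distance.}
Let $\rho(p,q):=\|\sqrt p-\sqrt q\|_{L^2}$, with densities taken against any common dominating measure. This is a metric, and $\int\sqrt{pq}=1-\rho^2(p,q)/2$. It obeys the data processing inequality: applying the same measurable map $\phi$ to two laws cannot increase their distance.\footnote{Take densities against the average $m$ of the two laws. The image laws have densities $\EE_m[p\mid\phi]$ and $\EE_m[q\mid\phi]$, and $\EE_m[\sqrt{pq}\mid\phi]\le\sqrt{\EE_m[p\mid\phi]\,\EE_m[q\mid\phi]}$ by Cauchy--Schwarz.}
The triangular discrimination $D_\triangle(p\Mid q):=\int(p-q)^2/(p+q)$ lies in $[0,2]$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$,
\begin{equation}\label{eq:equiv}
\rho^2(p,q)\le D_\triangle(p\Mid q)\le2\rho^2(p,q).
\end{equation}
We measure Bellman errors by
\[
\psi_h^{f,\circ}(x,a):=D_\triangle\big(f_h(x,a)\Mid\Tcal_h^\circ f_{h+1}(x,a)\big).
\]

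\section{Warmup: Comparing Two Means}\label{sec:warmup}
We begin with the one place where a variance enters. Up to constants, the statement is Lemma 4.3 of \citet{wang2024more}. The proof uses the expansion around $\sqrt p$ familiar from Le Cam's differentiability in quadratic mean, and never involves $\Var(q)$.

\begin{lemma}\label{lem:mean}
For any laws $p,q$ on $[0,1]$, we have $|\bar q-\bar p|\le2\sqrt{\Var(p)}\,\rho(p,q)+\rho^2(p,q)$.
\end{lemma}
\begin{proof}
Let $u=\sqrt q-\sqrt p$, so that $q-p=2u\sqrt p+u^2$. Since $q-p$ integrates to zero,
\[
\bar q-\bar p=\int(z-\bar p)(q-p)=2\int(z-\bar p)\sqrt p\;u+\int(z-\bar p)\,u^2.
\]
Apply Cauchy--Schwarz to the first term and $|z-\bar p|\le1$ to the second.
\end{proof}

\section{Second-Order Bounds for Online DistRL}\label{sec:online}
We first recall the confidence set. Suppose we hold transitions $(x_{h,i},a_{h,i},c_{h,i},x'_{h,i})$ for $h\in[H]$ and $i\in[n]$. For each $f\in\Fcal$, form targets $z_{h,i}^f=c_{h,i}+y$ with a fresh draw $y\sim f_{h+1}(x'_{h,i},a')$. The action $a'$ is chosen at $x'_{h,i}$ by $\pi$ if $\circ=\pi$, and by $\pi_f$ if $\circ=\star$. Define
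\[
L_h^f(g):=\prod_{i=1}^ng(z_{h,i}^f\mid x_{h,i},a_{h,i}),\qquad
\cs^\circ:=\Big\{f\in\Fcal:\ L_h^f(f_h)\ge e^{-\beta}\max_{g\in\Fcal_h}L_h^f(g)\ \text{ for all }h\Big\}.
\]

\begin{assumption}[Bellman Completeness]\label{asm:bc}
$\Tcal_h^\pi f_{h+1}\in\Fcal_h$ for every policy $\pi$, step $h\in[H]$ and $f\in\Fcal$.
\end{assumption}
By backward induction, this puts each $Z_h^\circ$ in $\Fcal_h$. As in the proofs of \citet{wang2024more}, we take the tuple $Z_{1:H}^\circ$ to be a member of $\Fcal$ for the operators the algorithm uses. This is automatic when $\Fcal=\prod_h\Fcal_h$.

The \textsc{O-DISCO} algorithm \citep{wang2023} starts from $\Fcal^{(0)}=\Fcal$ and does the following in episode $k$:
\begin{enumerate}
\item Observe $x_{1,k}$, choose $f^{(k)}\in\argmin_{f\in\Fcal^{(k-1)}}\min_a\bar f_1(x_{1,k},a)$, and set $\pi^k=\pi_{f^{(k)}}$.
\item Collect one transition for each $h$. By default, these come from a single run of $\pi^k$ from $x_{1,k}$. Under uniform action exploration (\textsc{UAE}), the $h$-th comes from running $\pi^k$ from $x_{1,k}$ up to $x_h$ and then playing $a_h\sim\Unif(\Acal)$.
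\item Let $\Fcal^{(k)}$ be $\cs^\star$ on the data of episodes $1,\dots,k$.
\end{enumerate}
Its output $\bar\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$.

\begin{definition}[$\ell_1$-distributional eluder dimension]\label{def:eluder}
Let $\Psi$ be a class of nonnegative functions and $\Dfr$ a class of distributions on the same set. Call $\mu_1,\dots,\mu_L\in\Dfr$ an \emph{$\varepsilon$-eluder sequence} if for each $t\in[L]$ some $\psi\in\Psi$ has $\EE_{\mu_t}\psi>\varepsilon$ and $\sum_{i<t}\EE_{\mu_i}\psi\le\varepsilon$. Then $\dim(\Psi,\Dfr,\varepsilon_0)$ is the greatest length of such a sequence over all $\varepsilon\ge\varepsilon_0$.
\end{definition}
Let $\Dfr_h$ and $\Dfr_{\mathsf V,h}$ consist of the laws of $(x_h,a_h)$ and of $x_h$, respectively, over all admissible initial states and all policies in a class containing the greedy policies $\pi_f$. The Q-type and V-type dimensions are
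\begin{align*}
\dQ&:=\max_h\dim\big(\{\psi_h^{f,\star}:f\in\Fcal\},\ \Dfr_h,\ 1/K\big),\\
\dV&:=\max_h\dim\big(\{x\mapsto\EE_{a\sim\Unif(\Acal)}\psi_h^{f,\star}(x,a):f\in\Fcal\},\ \Dfr_{\mathsf V,h},\ 1/K\big).
\end{align*}

\begin{theorem}[Online RL]\label{thm:online}
Suppose Assumption~\ref{asm:bc} holds, let $\delta\in(0,1)$, and run \textsc{O-DISCO} with $\beta=\log(HK|\Fcal|/\delta)$. Put $\gamma(d):=1+2d+10d\beta\log(2K)$. Let $\Gamma=\gamma(\dQ)$ without \textsc{UAE}, and $\Gamma=A\gamma(\dV)$ with \textsc{UAE}. Then, with probability at least $1-\delta$,
\[
\Reg(K)\le2H\sqrt{\Gamma\sum_{k=1}^K\Var\big(Z^{\pi^k}(x_{1,k})\big)}+H^2\Gamma.
\]
For a fixed initial state, $\Reg(K)=K(V^{\bar\pi}-V^\star)$, so this is also a PAC bound for $\bar\pi$.
\end{theorem}
With the usual reading $d\ge1$ and $K\ge2$, we have $\gamma(d)=\Ocal(d\beta\log K)$. Theorem~\ref{thm:online} therefore gives both parts of the online theorem of \citet[Section 5]{wang2024more}, with the same leading terms. Their lower-order terms $\widetilde\Ocal(H^{2.5}\dQ\beta)$ and $\widetilde\Ocal(AH^{2.5}\dV\beta)$ each shrink by a factor $\sqrt H$. The case $H=1$ without \textsc{UAE} is their second-order regret bound for contextual bandits.

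\subsection{From Bellman Errors to Value Error}
The next lemma takes the place of both the performance difference lemma and the change-of-variance lemma.

\begin{lemma}\label{lem:hybrid}
Fix a policy $\pi$, an initial state $x_1$, and a tuple $f$ such that every $f_h$ and $\Tcal_h^\pi f_{h+1}$ takes values in $\Delta([0,1])$. Let $\mathcal E=\sum_{h=1}^H\EE_{\pi,x_1}\psi_h^{f,\pi}(x_h,a_h)$. Then $\rho^2\big(f_1(x_1,\pi),Z^\pi(x_1)\big)\le H\mathcal E$, and hence
\begin{equation}\label{eq:key}
\big|V^\pi(x_1)-\bar f_1(x_1,\pi)\big|\le2\sqrt{\Var(Z^\pi(x_1))\,H\mathcal E}+H\mathcal E.
\end{equation}
\end{lemma}
\begin{proof}
Run $\pi$ from $x_1$ and let $s_h=c_1+\dots+c_{h-1}$. Given the trajectory, draw $y_h\sim f_h(x_h,a_h)$ for $h\in[H]$, and set $y_{H+1}=0$. Let $p_h$ be the law of $s_h+y_h$. Then $p_1=f_1(x_1,\pi)$ and $p_{H+1}=Z^\pi(x_1)$.

Fix $h$ and condition on $U=(s_h,x_h,a_h)$. The variable $y_h$ has law $f_h(x_h,a_h)$. By the Markov property, $c_h+y_{h+1}$ has law $\Tcal_h^\pi f_{h+1}(x_h,a_h)$. These two conditional densities are thus the densities of the pairs $(U,y_h)$ and $(U,c_h+y_{h+1})$ with respect to $\mathrm{Law}(U)\otimes\lambda$. The map $((s,x,a),y)\mapsto s+y$ sends the laws of these pairs to $p_h$ and $p_{h+1}$. By data processing and \eqref{eq:equiv},
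\[
\rho^2(p_h,p_{h+1})\le\EE_{\pi,x_1}\rho^2\big(f_h(x_h,a_h),\Tcal_h^\pi f_{h+1}(x_h,a_h)\big)\le\EE_{\pi,x_1}\psi_h^{f,\pi}(x_h,a_h).
\]
The triangle inequality and Cauchy--Schwarz give $\rho(p_1,p_{H+1})\le\sum_h\rho(p_h,p_{h+1})\le\sqrt{H\mathcal E}$. Both endpoints are laws on $[0,1]$, so Lemma~\ref{lem:mean} with $p=p_{H+1}$ and $q=p_1$ gives \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}
It remains to bound the sum of the Bellman errors. We use two standard lemmas, proved in Appendices~\ref{app:mle} and~\ref{app:eluder}.

\begin{lemma}[MLE]\label{lem:mle}
Suppose Assumption~\ref{asm:bc} holds and $\beta\ge\log|\Fcal|$. Suppose transitions are drawn from the MDP in rounds $i=1,\dots,n$, and let $\mu_{h,i}$ be the conditional law of $(x_{h,i},a_{h,i})$ given the history at the start of round $i$. With probability at least $1-H|\Fcal|e^{-\beta}$,
\begin{enumerate}
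\item[(i)] $Z_{1:H}^\circ\in\cs^\circ$, and
\item[(ii)] $\sum_{i=1}^n\EE_{\mu_{h,i}}\psi_h^{f,\circ}\le10\beta$ for all $f\in\cs^\circ$ and $h\in[H]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Pigeonhole]\label{lem:eluder}
Let the functions in $\Psi$ take values in $[0,2]$, and let $d\ge\dim(\Psi,\Dfr,1/K)$. If $\psi_k\in\Psi$ and $\mu_k\in\Dfr$ satisfy $\sum_{i<k}\EE_{\mu_i}\psi_k\le B$ for all $k\in[K]$, then $\sum_{k=1}^K\EE_{\mu_k}\psi_k\le1+2d+dB\log(2K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Apply Lemma~\ref{lem:mle} to each of $\Fcal^{(0)},\dots,\Fcal^{(K-1)}$, counting $x_{1,i}$ and $\pi^i$ as part of the history at the start of round $i$. Each application fails with probability at most $\delta/K$. We work on the event that none fails.

Write $\psi_{h,k}=\psi_h^{f^{(k)},\star}$, which equals $\psi_h^{f^{(k)},\pi^k}$ because $\pi^k$ is greedy for $f^{(k)}$. Let $\mathcal E_k=\sum_h\EE_{\pi^k,x_{1,k}}\psi_{h,k}(x_h,a_h)$. We claim that
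\begin{equation}\label{eq:sum}
\sum_{k=1}^K\mathcal E_k\le H\Gamma.
\end{equation}
Fix $h$. Without \textsc{UAE}, part (ii) for $f^{(k)}\in\Fcal^{(k-1)}$ reads $\sum_{i<k}\EE_{\pi^i,x_{1,i}}\psi_{h,k}(x_h,a_h)\le10\beta$. Lemma~\ref{lem:eluder} then gives $\sum_k\EE_{\pi^k,x_{1,k}}\psi_{h,k}(x_h,a_h)\le\gamma(\dQ)$. With \textsc{UAE}, the same two steps apply to $\psi'_{h,k}(x)=\EE_{a\sim\Unif(\Acal)}\psi_{h,k}(x,a)$ and give $\sum_k\EE_{\pi^k,x_{1,k}}\psi'_{h,k}(x_h)\le\gamma(\dV)$, and we have $\psi_{h,k}(x,a)\le A\psi'_{h,k}(x)$. In both cases, summing over $h$ proves \eqref{eq:sum}.

By part (i) and the choice of $f^{(k)}$, we have $\bar f_1^{(k)}(x_{1,k},\pi^k)\le\min_a\bar Z_1^\star(x_{1,k},a)=V^\star(x_{1,k})$. With $\sigma_k^2=\Var(Z^{\pi^k}(x_{1,k}))$, it follows that
\begin{align*}
\Reg(K)&\le\sum_k\big(V^{\pi^k}(x_{1,k})-\bar f_1^{(k)}(x_{1,k},\pi^k)\big)\tag{optimism}\\
&\le\sum_k\Big(2\sigma_k\sqrt{H\mathcal E_k}+H\mathcal E_k\Big)\tag{Lemma~\ref{lem:hybrid}}\\
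&\le2H\sqrt{\Gamma\textstyle\sum_k\sigma_k^2}+H^2\Gamma,
\end{align*}
where the last step uses Cauchy--Schwarz and \eqref{eq:sum}.
\end{proof}

\section{Second-Order Bounds for Offline DistRL}\label{sec:offline}
Since \eqref{eq:key} is two-sided, it applies equally to pessimism. Given a finite policy class $\Pi$, the \textsc{P-DISCO} algorithm \citep{wang2023} builds $\cs^\pi$ from the offline data for each $\pi\in\Pi$. It then computes
\[
f^\pi\in\argmax_{f\in\cs^\pi}\EE_{x_1\sim d_1}\bar f_1(x_1,\pi),\qquad
\widehat\pi\in\argmin_{\pi\in\Pi}\EE_{x_1\sim d_1}\bar f_1^\pi(x_1,\pi).
\]
The coverage coefficient is $C^\pi:=\max_h\|\mathrm d\mu_h^\pi/\mathrm d\nu_h\|_\infty$, where $\mu_h^\pi$ is the law of $(x_h,a_h)$ under $\pi$ with $x_1\sim d_1$. Let $\sigma^2(\pi):=\EE_{x_1\sim d_1}\Var(Z^\pi(x_1))$, which is at most the overall variance of the return of $\pi$.

\begin{theorem}[Offline RL]\label{thm:offline}
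Suppose Assumption~\ref{asm:bc} holds, let $\delta\in(0,1)$, and run \textsc{P-DISCO} with $\beta=\log(H|\Pi||\Fcal|/\delta)$. With probability at least $1-\delta$, every comparator $\pi\in\Pi$ with $C^\pi<\infty$ satisfies
\[
V^{\widehat\pi}-V^\pi\le2H\sqrt{\frac{10\,\sigma^2(\pi)\,C^\pi\beta}{N}}+\frac{10H^2C^\pi\beta}{N}.
\]
\end{theorem}
This is the offline theorem of \citet[Section 6]{wang2024more}, again with $H^2$ in place of $H^{2.5}$.
\begin{proof}
Apply Lemma~\ref{lem:mle} with $\mu_{h,i}=\nu_h$ and take a union bound over $\Pi$. By part (i) and the choices of $f^{\widehat\pi}$ and $\widehat\pi$,
\[
V^{\widehat\pi}\le\EE_{x_1\sim d_1}\bar f_1^{\widehat\pi}(x_1,\widehat\pi)\le\EE_{x_1\sim d_1}\bar f_1^\pi(x_1,\pi).
\]
By part (ii) and a change of measure, $\mathcal E':=\sum_h\EE_{\mu_h^\pi}\psi_h^{f^\pi,\pi}\le10HC^\pi\beta/N$. Now apply \eqref{eq:key} to $f^\pi$ and average over $x_1\sim d_1$. Cauchy--Schwarz gives $V^{\widehat\pi}-V^\pi\le2\sqrt{\sigma^2(\pi)H\mathcal E'}+H\mathcal E'$, and the bound follows.
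\end{proof}

\section{Conclusion}
The second-order bounds for DistRL follow from two facts: small Bellman errors make the predicted return close to the true return in Hellinger distance, and this distance controls the difference of means at the scale of the true standard deviation.

A further gain in the lower-order term cannot come from improving the term $H\mathcal E$ in \eqref{eq:key}. To see this, take one state, one action, zero costs and $f_h=\mathrm{Bernoulli}\big(\sin^2\frac{H+1-h}{H}\big)$. Then $\rho^2(f_h,f_{h+1})=2-2\cos(1/H)\le H^{-2}$, so $H\mathcal E\le2$. The return has zero variance, yet the value error is $\sin^21>2/3$. This example is not a regret lower bound, and we leave open whether $H^2$ is necessary for \textsc{O-DISCO}.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy, and W.~Sun.
FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

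\bibitem[Bakhtiari et~al.(2026)]{bakhtiari2026}
A.~Bakhtiari, A.~Ayoub, S.~Robertson, D.~Janz, and C.~Szepesv\'ari.
Eluder dimension: localise it! arXiv:2601.09825, 2026.

\bibitem[Bellemare et~al.(2017)]{bellemare2017}
M.~G. Bellemare, W.~Dabney, and R.~Munos.
A distributional perspective on reinforcement learning. \emph{ICML}, 2017.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

\bibitem[Hong et~al.(2024)]{hong2024}
S.~Hong, Z.~Qi, and R.~K.~W. Wong.
Distributional off-policy evaluation with Bellman residual minimization. arXiv:2402.01900, 2024.

\bibitem[Liu et~al.(2022)]{liu2022}
Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin.
When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
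D.~Russo and B.~Van~Roy.
Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Wang et~al.(2023)]{wang2023}
K.~Wang, K.~Zhou, R.~Wu, N.~Kallus, and W.~Sun.
The benefits of being distributional: Small-loss bounds for reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2305.15703.

\bibitem[Wang et~al.(2024a)]{wang2024more}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun.
More benefits of being distributional: Second-order bounds for reinforcement learning. arXiv:2402.07198, 2024.

\bibitem[Wang et~al.(2024b)]{wang2024central}
K.~Wang, N.~Kallus, and W.~Sun.
The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.

\bibitem[Z.~Wang et~al.(2024)]{zwang2024}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun.
Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

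\bibitem[Wu et~al.(2023)]{wu2023}
R.~Wu, M.~Uehara, and W.~Sun.
Distributional offline policy evaluation with predictive error guarantees. \emph{ICML}, 2023. arXiv:2302.09456.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\end{thebibliography}

\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{Proof of the MLE Lemma}\label{app:mle}
\begin{proof}[Proof of Lemma~\ref{lem:mle}]
The targets use fresh randomness, so we may regard each $z_{h,i}^f$ as drawn in round $i$ without changing the joint law of the data and the targets. Let $\EE_i$ denote expectation given the history at the start of round $i$, including the earlier targets.

Fix $f\in\Fcal$ and $h\in[H]$, and let $t=\Tcal_h^\circ f_{h+1}$, which lies in $\Fcal_h$ by Assumption~\ref{asm:bc}. Given the history and $(x_{h,i},a_{h,i})$, the target $z_{h,i}^f$ has density $t(\cdot\mid x_{h,i},a_{h,i})$. In particular, $L_h^f(t)>0$ almost surely. For $g\in\Fcal_h$, write
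\[
R(g):=\frac{L_h^f(g)}{L_h^f(t)}=\prod_{i=1}^nr_i(g),\qquad
r_i(g):=\frac{g(z_{h,i}^f\mid x_{h,i},a_{h,i})}{t(z_{h,i}^f\mid x_{h,i},a_{h,i})}.
\]
Then $\EE_i\,r_i(g)\le1$. Moreover, by \eqref{eq:equiv},
\[
\EE_i\sqrt{r_i(f_h)}=1-\tfrac12\EE_{\mu_{h,i}}\rho^2\big(f_h(x,a),t(x,a)\big)\le\exp\big(-\tfrac14\EE_{\mu_{h,i}}\psi_h^{f,\circ}\big).
\]
Let $S=\sum_i\EE_{\mu_{h,i}}\psi_h^{f,\circ}$. Since $\mu_{h,i}$ is determined at the start of round $i$, the tower rule gives
\begin{equation}\label{eq:moments}
\EE\,R(g)\le1,\qquad\EE\big[\sqrt{R(f_h)}\,e^{S/4}\big]\le1.
\end{equation}

For (i), take $f=Z_{1:H}^\circ$, so that $t=f_h$. By \eqref{eq:moments} and Markov's inequality, $R(g)\le e^\beta$ for all $h$ and all $g\in\Fcal_h\setminus\{f_h\}$, except with probability at most $H(|\Fcal|-1)e^{-\beta}$. On this event, $f\in\cs^\circ$.

For (ii), Markov's inequality gives $\sqrt{R(f_h)}\,e^{S/4}\le e^{2\beta}$ for all $f$ and $h$, except with probability at most $H|\Fcal|e^{-2\beta}\le He^{-\beta}$. If $f\in\cs^\circ$, then $R(f_h)\ge e^{-\beta}$ because $t\in\Fcal_h$. Hence $S/4\le2\beta+\beta/2$, that is, $S\le10\beta$.

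The two failure probabilities sum to at most $H|\Fcal|e^{-\beta}$.
\end{proof}

\section{Proof of the Pigeonhole Lemma}\label{app:eluder}
\begin{proof}[Proof of Lemma~\ref{lem:eluder}]
Let $M(\varepsilon)$ be the number of indices $k$ with $\EE_{\mu_k}\psi_k>\varepsilon$. Fix $\varepsilon\ge1/K$ and start with $m=\lfloor B/\varepsilon\rfloor+1$ empty lists. Go through these indices in increasing order, and append each $k$ to a list $I$ that currently satisfies $\sum_{i\in I}\EE_{\mu_i}\psi_k\le\varepsilon$. Such a list exists, since otherwise $\sum_{i<k}\EE_{\mu_i}\psi_k>m\varepsilon>B$.

By construction, each list indexes an $\varepsilon$-eluder sequence and so has length at most $d$. Thus $M(\varepsilon)\le d(1+B/\varepsilon)$. Using $M(\varepsilon)\le K$ for $\varepsilon<1/K$, we obtain
\[
\sum_{k=1}^K\EE_{\mu_k}\psi_k=\int_0^2M(\varepsilon)\,\mathrm d\varepsilon\le1+\int_{1/K}^2d\Big(1+\frac B\varepsilon\Big)\mathrm d\varepsilon\le1+2d+dB\log(2K).\qedhere
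\]
\end{proof}

\end{document}
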